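# Joint Source-Channel Coding over Finite-State Channels with Arbitrary Alphabets: The Exact Converse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathbf V$ be a general source with countable alphabet. We determine the least capacity of a finite-state channel, with arbitrary input and output alphabets, over which $\mathbf V$ can be transmitted with vanishing error probability. It equals an information-spectrum quantity $R^*(\mathbf V)$, which lies between the optimistic and the ordinary fixed-length coding rates and can differ from both. The converse part strengthens Han's necessary condition for all finite-state channels, without any indecomposability assumption. The direct part attains the bound, for every source, by a channel with two states and countable alphabets. This characterizes the sources for which the traditional separation theorem holds over all finite-state channels with arbitrary alphabets. Finally, we construct a stationary ergodic source on a countably infinite alphabet whose fixed-length coding rate is any prescribed positive number and which is transmissible over a two-state channel with countably infinite alphabets and capacity zero.

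## 1 Introduction

The separation theorem of the traditional type decides whether a source $\mathbf V$ is transmissible over a channel $\mathbf W$ by comparing two numbers: the fixed-length coding rate $R_f(\mathbf V)$ and the capacity $C(\mathbf W)$. The condition $R_f(\mathbf V)<C(\mathbf W)$ is always sufficient. The necessity of $R_f(\mathbf V)\le C(\mathbf W)$ goes back to Shannon [1] in the memoryless case. Vembu, Verdú and Steinberg [2] showed that it can fail for a source and a channel whose statistics change with time.

Han [3] studied this problem for countable source alphabets and abstract channel alphabets. By his Theorem 6.6 (see also [2]), transmissibility always implies
$$\underline R_f(\mathbf V)\le C(\mathbf W),\qquad R_f(\mathbf V)\le \overline C(\mathbf W), \tag{1.1}$$
where $\underline R_f$ and $\overline C$ are the *optimistic* quantities [4], which require good codes only at infinitely many block lengths. The separation theorem therefore holds if $\underline R_f=R_f$ or $\overline C=C$. These equalities express Han's *semi-strong converse property*. His last example of it is a mixture of two memoryless channels with abstract alphabets.

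Such a mixture is a two-state channel whose state never changes. This suggests asking how far (1.1) can be improved when the channel is time-invariant and has finitely many states. The classical theory of finite-state channels [5], [6] assumes finite alphabets and is complete mainly for indecomposable channels. In general even the capacity is uncomputable, as shown by Elkouss and Pérez-García [7] and by Boche, Schaefer and Poor [8].

We answer the question exactly, for every source, in Han's setting of arbitrary channel alphabets. Section 2 defines a rate $R^*(\mathbf V)$ for which we prove
$$\min\{C(\mathbf W): \mathbf W\text{ is finite-state and }\mathbf V\text{ is transmissible over }\mathbf W\}=R^*(\mathbf V). \tag{1.2}$$
Two states and countable alphabets suffice for the minimum. The lower bound in (1.2) also applies to finite channel alphabets, but we do not claim that it is attained with them. The following table places the result between the two known extremes.

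| Class of channels | Infimum of the capacities that permit transmission of $\mathbf V$ |
|---|---|
| one state (memoryless) | $R_f(\mathbf V)$ |
| at most $d$ states, for any $2\le d<\infty$ | $R^*(\mathbf V)$ |
| all general channels | $\underline R_f(\mathbf V)$ |

The main tool is established in Section 3. Over any finite-state channel, codes with vanishing error can be shortened by a bounded factor without loss of rate. With arbitrary alphabets, a single output letter at a random time may carry the whole message, so one cannot simply sample pieces of a codeword and apply a law of large numbers. We reduce the problem instead to a statement about products of $(\min,+)$ matrices.

Section 4 proves (1.2). Section 5 draws two conclusions about separation. The oscillating sources of the kind used in [2] obey the separation theorem over every finite-state channel. On the other hand, the theorem can fail for a stationary ergodic source and a two-state channel, both with countably infinite alphabets.

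## 2 Basic Notation and Definitions

Logarithms are natural, and $x^+=\max(x,0)$.

### 2.1 General Sources

A *general source* is a sequence $\mathbf V=\{V^n\}_{n=1}^\infty$ of random variables, where $V^n$ takes values in $\mathcal V^n$ and $\mathcal V$ is countable. No consistency between different lengths is assumed. Put
$$h_n=\log\frac1{P_{V^n}(V^n)}.$$
The ordinary and optimistic fixed-length coding rates are given by [9], [4]
$$R_f(\mathbf V)=\inf\{R:\lim_{n}\Pr\{h_n>nR\}=0\},$$
$$\underline R_f(\mathbf V)=\inf\{R:\liminf_{n}\Pr\{h_n>nR\}=0\}.$$
We use two elementary facts. First, at most $e^x$ source words have $h_n\le x$. Second, for every finite nonempty set $A$ and every $\gamma>0$,
$$\Pr\{h_n>\log|A|+\gamma\}\le \Pr\{V^n\notin A\}+e^{-\gamma}. \tag{2.1}$$

**Definition 2.1.** $R^*(\mathbf V)$ is the infimum of all $R>0$ such that, for every $L\ge1$,
$$\liminf_{n\to\infty}\ \max_{1\le m\le Ln}\Pr\{h_m>R\max(m,n)\}=0. \tag{2.2}$$
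The infimum of the empty set is $\infty$.

Thus rate $R$ must suffice throughout intervals $[n,Ln]$ of arbitrarily large ratio, and $nR$ nats must suffice at all shorter lengths.

**Remark 2.1.** We have
$$\underline R_f(\mathbf V)\le R^*(\mathbf V)\le R_f(\mathbf V). \tag{2.3}$$
The first inequality follows by taking $m=n$. For the second, let $R>R_f(\mathbf V)$. The probability in (2.2) is then small for all large $m$, uniformly in $n$, and for each fixed $m$ it vanishes as $n\to\infty$.

Both inequalities can be strict. Let $V^n$ be uniform on $\lceil e^{nr_n}\rceil$ points, where $r_n=3$ if $n$ is a factorial, and otherwise $r_n=1$ for odd $n$ and $r_n=2$ for even $n$. The three rates in (2.3) are then $1$, $2$ and $3$. To verify (2.2) for $R>2$, take $n=2\cdot j!$. $\Box$

### 2.2 Finite-State Channels

Let $\mathcal X,\mathcal Y$ be arbitrary measurable spaces, and let $\mathcal S$ be a set of $d<\infty$ states. A *finite-state channel* $\mathbf W$ consists of an initial distribution $\pi$ on $\mathcal S$ and a kernel $W(dy,b|x,a)$. The kernel gives the law of the output $y$ and the next state $b$ when $x$ is sent in state $a$. Thus
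$$W^n(dy_1\cdots dy_n|x_1\cdots x_n)=\sum_{a_0,\dots,a_n}\pi(a_0)\prod_{t=1}^nW(dy_t,a_t|x_t,a_{t-1}).$$
Neither $\pi$ nor the kernel depends on time or on $n$. There is no feedback. Any code can be *padded* to a greater length by appending arbitrary inputs and ignoring the additional outputs.

Let $e(n,R)$ be the infimum of the average error probabilities of codes of length $n$ with $\lceil e^{nR}\rceil$ messages. Then
$$C(\mathbf W)=\sup\{R\ge0:\lim_n e(n,R)=0\},$$
and $\overline C(\mathbf W)$ is defined in the same way with $\liminf$.

### 2.3 Joint Source-Channel Coding

A joint code consists of an encoder $\varphi_n:\mathcal V^n\to\mathcal X^n$ and a decoder $\psi_n:\mathcal Y^n\to\mathcal V^n$. Its error probability is $\varepsilon_n=\Pr\{\psi_n(Y^n)\ne V^n\}$, where $Y^n$ is the output for the input $\varphi_n(V^n)$.

**Definition 2.2.** $\mathbf V$ is *transmissible* over $\mathbf W$ if there are joint codes with $\lim_n\varepsilon_n=0$.

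## 3 Fundamental Lemmas

The goal of this section is Lemma 3.3. We begin with a known rounding lemma and include its short proof.

**Lemma 3.1 (cf. Bárány and Grinberg [10]).** Let $v_1,\dots,v_h\in[0,\omega]^D$ and $0<\beta<1$. There are $\sigma_1,\dots,\sigma_h\in\{0,1\}$ such that
$$\Big\|\sum_{k\le l}(\sigma_k-\beta)v_k\Big\|_\infty\le D\omega\qquad(1\le l\le h).$$

*Proof:* Start with coefficients $\lambda_k=\beta$. While more than $D$ of them are fractional, take the first $D+1$ fractional ones. Move them along a linear dependence of their vectors until one reaches $0$ or $1$. At the end, round the remaining fractional coefficients arbitrarily.

Fix $l$, and consider the first moment at which at most $D$ of $\lambda_1,\dots,\lambda_l$ are fractional. No coefficient with index above $l$ has yet moved, so $\sum_{k\le l}(\lambda_k-\beta)v_k=0$. Afterwards at most $D$ of these $l$ coefficients change, each by at most $1$. $\Box$

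Now let $\mathcal S_0\subset\mathcal S$ be nonempty, and let $F_1,\dots,F_K:\mathcal S\times\mathcal S\to[0,\infty]$ be cost matrices. For $J=\{j_1<\dots<j_r\}\subset\{1,\dots,K\}$, define
$$\operatorname{cost}(J)=\min\Big\{\sum_{l=1}^rF_{j_l}(a_{l-1},a_l):a_0\in\mathcal S_0,\ a_1,\dots,a_r\in\mathcal S\Big\}.$$

**Lemma 3.2 (Pruning lemma).** For every $d\ge1$ and all $\beta,\eta\in(0,1)$ there is an integer $K=K(d,\beta,\eta)$ with the following property. Whenever $\operatorname{cost}(\{1,\dots,K\})\ge1$, some $J\subset\{1,\dots,K\}$ satisfies
$$|J|\le(\beta+\eta)K,\qquad \operatorname{cost}(J)\ge\beta-\eta.$$

**Remark 3.1.** The minimizing path is chosen after $J$, so it may try to be in the expensive states exactly where matrices have been deleted. The proof finds a scale at which such switching does not pay. Products of $(\min,+)$ matrices are also studied, with related approximation questions, in the theory of distance automata; see Colcombet and Daviaud [11]. We use no result from that theory. $\Box$

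*Proof of Lemma 3.2:*

*Step 1: Potentials.* For $0\le j\le K$, let $\Phi_j(b)$ be the minimum of $1$ and the least cost of a path from $\mathcal S_0$ to $b$ through $F_1,\dots,F_j$. Then $\Phi_0=0$ on $\mathcal S_0$, $\Phi_K\equiv1$, and
$$\Phi_j(b)\le\Phi_{j-1}(a)+F_j(a,b).$$
Hence a path from $a$ to $b$ through $F_{s+1},\dots,F_t$ costs at least
$$(\Phi_t(b)-\Phi_s(a))^+. \tag{3.1}$$

*Step 2: Choice of scale.* Put $\kappa=\eta/4$, $\mu=\min(\beta,1-\beta)$ and $\delta_1=\kappa$. Define recursively
$$\omega_i=\frac{\mu\delta_i}{4(d+1)},\qquad H_i=\Big(1+\frac1{\omega_i}\Big)^{d+1},\qquad \delta_{i+1}=\min\Big\{\frac{\delta_i}2,\frac{\kappa}{2H_i+1}\Big\}.$$
Let $I=\lceil d^2/\kappa\rceil$ and $K=\lceil(1+H_I)/\kappa\rceil$.

Call $j\in\{0,\dots,K\}$ *bad at scale $i$* if some difference $|\Phi_j(a)-\Phi_j(b)|$ lies in $(\delta_{i+1},\delta_i]$. Each $j$ is bad at no more than $d^2$ scales. So at some scale $i\le I$ there are at most $\kappa(K+1)$ bad indices. Fix this scale, call the other indices *good*, and write $\delta,\omega,H,\tau$ for $\delta_i,\omega_i,H_i,\delta_{i+1}$.

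For good $j$, the relation $|\Phi_j(a)-\Phi_j(b)|\le\tau$ is an equivalence relation on $\mathcal S$, because $2\tau\le\delta$. Let $\Psi_j(a)$ be the minimum of $\Phi_j$ on the class of $a$. Then
$$\Psi_j\le\Phi_j\le\Psi_j+\tau,\quad\text{and distinct values of $\Psi_j$ differ by more than $\delta$.} \tag{3.2}$$

*Step 3: Windows.* Give each good $j$ the label
$$\big(\lfloor j/(\omega K)\rfloor,\ (\lfloor\Psi_j(a)/\omega\rfloor)_{a\in\mathcal S}\big).$$
There are at most $H$ labels. By (3.2), the label determines the partition of $\mathcal S$ into classes.

Let $s_1$ be the first good index. Given $s_k$, let $t_k$ be the last good index with the same label, and let $s_{k+1}$ be the first good index after $t_k$, if there is one. This produces $h\le H$ disjoint, possibly empty, *windows* $(s_k,t_k]$. An index outside all windows is bad or equals some $s_k$. There are therefore at most $\kappa(K+1)+H\le2\kappa K$ such indices.

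Each class of window $k$ has an *entry level*, given by $\Psi_{s_k}$, and an *exit level*, given by $\Psi_{t_k}$. The two differ by less than $\omega$. Link a class of window $k$ to a class of window $k+1$ if the exit level of the former is within $\delta/2$ of the entry level of the latter. By (3.2), each class has at most one link in each direction. Proceeding from left to right, we can thus color the classes with $d$ colors so that classes of one window have distinct colors and linked classes have the same color.

Define $v_k\in[0,\omega]^{d+1}$ as follows. For $c\le d$, its $c$-th coordinate is $(\text{exit level}-\text{entry level})^+$ for the class of color $c$, or $0$ if there is no such class. Its last coordinate is $(t_k-s_k)/K$.

Take the $\sigma_k$ from Lemma 3.1. Let $J$ consist of all indices in $\{1,\dots,K\}$ outside the windows, together with the windows having $\sigma_k=1$. The last coordinate gives
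$$|J|\le2\kappa K+(\beta+(d+1)\omega)K\le(\beta+\eta)K.$$

*Step 4: The cost of a path.* Consider any path through the matrices indexed by $J$ that starts in $\mathcal S_0$. Let $a_k$ and $b_k$ be its states at the beginning and the end of window $k$. If that window is deleted or empty, then $a_k=b_k$. Put $x_k=\Psi_{s_k}(a_k)$ and $z_k=\Psi_{t_k}(b_k)$, and consider the real sequence
$$0,\ x_1,\ z_1,\ x_2,\ z_2,\ \dots,\ x_h,\ z_h,\ 1.$$
Its $2h+1$ increments $\Delta$ sum to $1$. Give the *window increment* $z_k-x_k$ the weight $w=\sigma_k$, and give all other increments the weight $w=1$. By (3.1) and (3.2), the cost of the path is at least
$$\sum w\Delta^+-(2H+1)\tau\ \ge\ \beta+\sum(w\Delta^+-\beta\Delta)-\kappa. \tag{3.3}$$

Call an increment *large* if $|\Delta|>\delta/2$, and *small* otherwise. We estimate the last sum in (3.3) term by term.

- The increment of a deleted window is smaller than $\omega$ in absolute value. So every large increment has weight $1$, and it contributes at least $\mu\delta/2$.
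- A small increment that is not a window increment contributes at least $0$. If it lies between two windows, it follows a link and so preserves the color.
- If the increment of window $k$ is small, then $|\Psi_{t_k}(b_k)-\Psi_{t_k}(a_k)|\le\delta/2+\omega\le\delta$. Hence $a_k$ and $b_k$ lie in one class, of color $c$ say. The contribution is at least $(\sigma_k-\beta)v_k(c)$.

Suppose there are $\ell$ large increments. They split the small window increments into at most $\ell+1$ runs of consecutive windows, and the color is constant on each run. By Lemma 3.1, each run contributes at least $-2(d+1)\omega=-\mu\delta/2$. The last sum in (3.3) is therefore at least
$$\ell\mu\delta/2-(\ell+1)\mu\delta/2\ge-\kappa.$$
It follows that $\operatorname{cost}(J)\ge\beta-2\kappa\ge\beta-\eta$. $\Box$

**Lemma 3.3 (Shortening lemma).** Let $\mathbf W$ be a finite-state channel with arbitrary alphabets, and let $R>0$ and $L\ge1$. Let $n_i\to\infty$ and $n_i\le m_i\le Ln_i$. Suppose there are codes of length $m_i$ with $M_i$ messages and average error probability $\varepsilon_i\to0$, where
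$$\liminf_i\frac1{m_i}\log M_i\ge R.$$
Then $e(n_i,R')\to0$ for every $0\le R'<R$.

*Proof:* It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We may therefore assume that $n_i/m_i\to\alpha\in[1/L,1]$. We omit the index $i$. Choose $\beta,\eta,\theta\in(0,1)$ such that
$$\beta+\eta<\alpha,\qquad \alpha R'/R<\theta<\beta-\eta. \tag{3.4}$$
Let $K=K(d,\beta,\eta)$. Cut the $m$ time instants into $K$ consecutive blocks of lengths $\lfloor m/K\rfloor$ or $\lceil m/K\rceil$.

*Step 1: An additive information density.* For an input block $\mathbf x$, let $W(d\mathbf y,b|\mathbf x,a)$ be the law of the output block and the final state, starting from state $a$. As in [6], we average over the initial state:
$$\overline W(d\mathbf y|\mathbf x)=\frac1d\sum_{a,b}W(d\mathbf y,b|\mathbf x,a).$$
Let $P_j$ be the law of the $j$-th block of the codeword of a uniformly chosen message. It has finite support. Put $Q_j=\sum_{\mathbf x}P_j(\mathbf x)\overline W(\cdot|\mathbf x)$. For $\mathbf x$ in the support of $P_j$, choose densities $g_j(\mathbf x,\cdot)=d\overline W(\cdot|\mathbf x)/dQ_j$ so that
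$$\sum_{\mathbf x}P_j(\mathbf x)g_j(\mathbf x,\mathbf y)=1\quad\text{for every }\mathbf y. \tag{3.5}$$
For every codeword, the output law is dominated by the measure $d^K\prod_jg_j(\mathbf x_j,\mathbf y_j)Q_j(d\mathbf y_j)$.

We apply the argument of Verdú and Han [12]. Write $g_j$ for the value of this density at the transmitted and received $j$-th blocks. The decoding sets are disjoint, so the probability of decoding correctly while $\prod_jg_j\le Me^{-\sqrt m}$ is at most $d^Ke^{-\sqrt m}$. Hence
$$\Pr\Big\{\sum_{j=1}^K\log g_j\le\log M-\sqrt m\Big\}\le\varepsilon+d^Ke^{-\sqrt m}. \tag{3.6}$$
Also, for each block $\mathbf x$ in the support of $P_j$ and each starting state $a$,
$$\Pr\{\log g_j<-\sqrt m\mid \mathbf x,a\}\le de^{-\sqrt m}. \tag{3.7}$$
Put
$$Z_j=\min\Big\{1,\frac{(\log g_j)^+}{mR}\Big\}.$$
By Markov's inequality, at least half of the messages satisfy (3.6) conditionally, with the right-hand side doubled. Uniformly over these messages $u$,
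$$\Pr\Big\{\sum_{j=1}^KZ_j<1-\gamma\,\Big|\,u\Big\}\to0\quad\text{for every }\gamma>0. \tag{3.8}$$

*Step 2: Passage to cost matrices.* Let $\nu^u_{j,a}$ be the joint law of the final state and $Z_j$ when the $j$-th block of the codeword of $u$ is sent from state $a$. The array $\nu^u=(\nu^u_{j,a})_{j,a}$ consists of $Kd$ probability measures on $\mathcal S\times[0,1]$. Under weak convergence, such arrays form a compact metric space that does not depend on $m$.

This space can be covered by $m$ sets whose diameters tend to $0$ as $m\to\infty$. Hence there is a set $U$ of at least $M/(2m)$ messages satisfying (3.8) whose arrays are within $o(1)$ of one another. Along a subsequence, these arrays converge to a single array $\nu$, uniformly over $u\in U$.

Let $F_j(a,b)$ be the smallest point of the support of $\nu_{j,a}(\{b\}\times\cdot)$, or $\infty$ if this measure is zero. Let $\mathcal S_0$ be the support of $\pi$.

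For $J\subset\{1,\dots,K\}$, start from $\pi$ and apply in order the kernels of an array with indices $j\in J$. The resulting law of $\sum_{j\in J}Z_j$ is a finite sum, over state paths, of convolutions. It is therefore a weakly continuous function of the array. For the array $\nu$, the smallest point of its support is exactly $\operatorname{cost}(J)$.

By (3.8), $\operatorname{cost}(\{1,\dots,K\})\ge1$. Fix a set $J$ as in Lemma 3.2.

*Step 3: The shorter code.* Let $P_j'$ be the law of the $j$-th block of the codeword of a message chosen uniformly from $U$. Then $P'_j\le2mP_j$.

Generate $\lceil e^{nR'}\rceil$ independent codewords. Each is a concatenation of independent blocks with laws $P'_j$, $j\in J$, in increasing order of $j$. By (3.4), the length is at most $(\beta+\eta)(m+K)\le n$ for large $i$, and we pad it to $n$. The decoder looks for a unique codeword with $\prod_{j\in J}g_j>e^{mR\theta}$.

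For the transmitted codeword, the kernels of the blocks are averages of the $\nu^u_{j,a}$ over $u\in U$, and so they converge to the $\nu_{j,a}$. Choose $\theta'$ with $\theta<\theta'<\beta-\eta$. Since $\operatorname{cost}(J)\ge\beta-\eta$, we have $\sum_{j\in J}Z_j>\theta'$ with probability tending to $1$. Together with (3.7), this gives
$$\sum_{j\in J}\log g_j\ge mR\theta'-K\sqrt m>mR\theta$$
with probability tending to $1$.

For any other codeword, (3.5) shows that the conditional expectation of $\prod_{j\in J}g_j$, given the output, is at most $(2m)^K$. By Markov's inequality and the union bound, the expected error probability is at most
$$o(1)+e^{nR'}(2m)^Ke^{-mR\theta}.$$
This tends to $0$ by (3.4). $\Box$

## 4 Theorems on Transmissibility

We now prove the two halves of (1.2).

**Theorem 4.1 (Direct theorem).** Let $\mathbf V$ be a general source.

1) There is a channel $\mathbf W$ with two states and countable alphabets such that $\mathbf V$ is transmissible over $\mathbf W$ and $C(\mathbf W)=R^*(\mathbf V)$.

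2) If $R_f(\mathbf V)<\overline R<\infty$, this channel can be chosen so that, in addition, $I(X^n;Y^n)\le n\overline R$ for every $n$ and every input $X^n$.

**Remark 4.1.** In 2), Fano's inequality gives $\overline C(\mathbf W)\le\overline R$. So a single channel attains $C=R^*$ and comes arbitrarily close to equality in the second bound of (1.1). $\Box$

*Proof of Theorem 4.1:* Put $R=R^*(\mathbf V)$. If $R=\infty$, use the noiseless channel on a countably infinite alphabet. Assume from now on that $R<\infty$, and let $W_0$ be a memoryless channel with finite alphabets and capacity $R$.

*Step 1: The channel.* Choose a large integer $N_0$. Then choose successively integers $n_k\ge2N_{k-1}$, and put $N_k=k^4n_k$, in such a way that
$$\max_{m\le N_k}\Pr\{h_m>(R+k^{-4})\max(m,n_k)\}\le1/k. \tag{4.1}$$
By Definition 2.1, each $n_k$ can be taken arbitrarily large. We may therefore also require that, at every length $m>N_{k-1}$, the channel $W_0$ has a code of rate at least $(R-k^{-4})^+$ and maximal error probability at most $1/k$.

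Put $p_k=k/N_{k-1}$. This sequence is nonincreasing and tends to $0$.

The channel $\mathbf W$ consists of $W_0$ in parallel with an independent *side channel*. The inputs of the side channel are pairs $(k,u)$ with $1\le u\le B_k$, where $k$ is called the *class* of the input. Its states are *on* and *off*, and it starts in the state *on*.

- In the state *off*, it outputs $0$ and stays off.
- In the state *on*, with probability $1-p_k$ it outputs $0$ and stays on. With probability $p_k$ it outputs $u$, and in that case it then switches off with probability $q_k$.

For 1), take
$$B_k=\lceil e^{(R+2)n_k}\rceil,\qquad q_k=1.$$
For 2), choose $\rho$ with $R_f(\mathbf V)<R+\rho<\overline R$. By (2.3), $\rho>0$. Take
$$B_k=\lfloor e^{\rho/p_k}\rfloor,\qquad q_k=\frac1{kn_kp_k}\le1.$$
In both cases, if $N_0$ is large, there is a constant $c$ such that for all $k$
$$\log B_k\ge1,\qquad \frac{\log B_k}{q_k}\le ckn_k. \tag{4.2}$$

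*Step 2: Transmissibility.* Let $N_{k-1}<m\le N_k$. Considering $m\ge n_k$ and $m<n_k$ separately, we find
$$(R+k^{-4})\max(m,n_k)\le(R-k^{-4})^+m+(R+2)n_k.$$
In view of (4.1), it suffices that the side channel carry $\lceil e^{(R+2)n_k}\rceil$ messages with vanishing maximal error probability.

In case 1), repeat the input $(k,u)$ at all $m$ instants. The probability that $u$ never appears at the output is $(1-p_k)^m\le e^{-k}$.

In case 2), fix $\rho'<\rho$ with $R+\rho'>R_f(\mathbf V)$, and a positive integer $A$ with $\rho'A\ge R+2$. Use inputs of class $k$ during the first $m'=\min(m,An_k)$ instants. The probability of switching off in this period is at most $m'p_kq_k\le A/k$. Until it switches off, the side channel acts as a memoryless $B_k$-ary erasure channel.

For that erasure channel with uniform inputs, the information density is $\log B_k$ times a binomial variable of mean $m'p_k\ge k$. Moreover, $p_k\log B_k\to\rho$. By Chebyshev's inequality and Feinstein's lemma [13], it carries $\lceil e^{\rho'm'}\rceil$ messages with maximal error probability tending to $0$ as $k\to\infty$.

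If $m>An_k$, this is the required number of messages. If $m\le An_k$, the two parallel channels together have rate at least $R-k^{-4}+\rho'$. For large $k$ this exceeds $R_f(\mathbf V)$ by a fixed amount, which again suffices.

*Step 3: The capacity.* Clearly $C(\mathbf W)\ge R$. For the reverse inequality, consider the length $t=k^2n_k$ and any input word.

The probability that some input of class above $k$ produces a nonzero side output is at most $tp_{k+1}=(k+1)/k^2$.

Let $T$ be the sum of $\log B_j$ over all instants at which an input of some class $j\le k$ produces a nonzero side output. At an instant with input of class $j\le k$, the expected contribution to $T$ is $(\log B_j)/q_j$ times the probability of switching off at that instant. The side channel switches off at most once, so (4.2) gives
$$\mathrm E\,T\le ckn_k=ct/k.$$

Put $s=t/\sqrt k$. Let $G$ be the set of side output words with at most $s$ nonzero entries, whose nonzero entries have product at most $e^s$. By Markov's inequality and $\log B_j\ge1$, the side output lies in $G$ with probability $1-o(1)$, uniformly in the input.

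To bound $|G|$, give the letter $0$ the weight $1$ and each letter $u\ge1$ the weight $1/(ku^2)$, and multiply the weights along a word. All words together weigh at most $(1+2/k)^t$. Each word of $G$ weighs at least $k^{-s}e^{-2s}$. Hence
$$\log|G|\le 2t/k+s\log k+2s=o(t).$$

Now take any sequence of codes with vanishing error probability, with $M$ messages at length $t$. Replace every side output outside $G$ by one special symbol. This changes the error probability by $o(1)$, so Fano's inequality gives
$$(1-o(1))\log M\le tR+\log(|G|+1)+\log2=tR+o(t).$$
Thus $C(\mathbf W)=R$.

*Step 4: The mutual information in case 2).* For $0<\lambda<1$, define a distribution on the side outputs by
$$Q(0)=1-\lambda,\qquad Q(u)=\lambda\sum_{k:\,B_k\ge u}\frac{2^{-k}}{B_k}\quad(u\ge1).$$
In either state, the divergence from $Q$ of the output law for the input $(k,u)$ is at most
$$-\log(1-\lambda)+\rho+p_k\big(k\log2+\log(1/\lambda)\big).$$
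We have $p_k\le k2^{1-k}/N_0$. Taking first $\lambda$ small and then $N_0$ large makes this bound at most $\overline R-R$ for all $k$.

Each output law of $W_0$ has divergence at most $R$ from the capacity-achieving output distribution $Q_0$. By the chain rule and the convexity of divergence,
$$D\big(W^n(\cdot|\mathbf x)\,\|\,(Q_0\times Q)^n\big)\le n\overline R$$
for every input word $\mathbf x$. This implies $I(X^n;Y^n)\le n\overline R$. $\Box$

The shortening lemma shows that further states and larger alphabets cannot lower the capacity any more.

**Theorem 4.2 (Converse theorem).** If a general source $\mathbf V$ is transmissible over a finite-state channel $\mathbf W$ with arbitrary alphabets, then
$$R^*(\mathbf V)\le C(\mathbf W).$$

*Proof:* Let $0<R<R^*(\mathbf V)$, so that (2.2) fails for some $L$. Then there is $\delta>0$ such that, for every large $n$, some $m=m(n)\le Ln$ satisfies
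$$\Pr\{h_m>Rm'\}\ge\delta,\qquad m'=\max(m,n).$$
For fixed $m$ this probability vanishes as $n\to\infty$. Hence $m(n)\to\infty$, and the error probabilities of the joint codes satisfy $\varepsilon_{m(n)}\to0$.

Consider the source words of length $m$ that have probability less than $e^{-Rm'}$ and conditional error probability at most $2\varepsilon_m/\delta$. By Markov's inequality their total probability is at least $\delta/2$. So there are at least $\lceil(\delta/2)e^{Rm'}\rceil$ of them.

Select that many of these words. Their codewords and decoding sets form a channel code with vanishing error probability, which we pad to length $m'$. Since $n\le m'\le Ln$, Lemma 3.3 gives $e(n,R')\to0$ for every $0\le R'<R$. Thus $C(\mathbf W)\ge R$. $\Box$

## 5 Separation Theorems of the Traditional Type

We say that the *separation theorem holds for $\mathbf V$ over a class of channels* if $R_f(\mathbf V)\le C(\mathbf W)$ for every $\mathbf W$ in the class over which $\mathbf V$ is transmissible. Before stating the criterion, we evaluate $R^*$ for stationary sources.

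**Lemma 5.1.** If $V^n=(V_1,\dots,V_n)$ for a stationary process, then $R^*(\mathbf V)=\underline R_f(\mathbf V)$.

*Proof:* Let $R>\underline R_f(\mathbf V)$. Along a sequence of lengths $\ell\to\infty$, there are sets $A_\ell\subset\mathcal V^\ell$ with $|A_\ell|\le e^{\ell R}$ and $\zeta_\ell=\Pr\{V^\ell\notin A_\ell\}\to0$.

Fix $L$ and a positive integer $a$, and put $n=a\ell$. Let $m\le Ln$. By stationarity, with probability at least $1-(La+1)\zeta_\ell$, the word $V^m$ is a prefix of a concatenation of $\lceil m/\ell\rceil$ words of $A_\ell$. There are at most $e^{(m+\ell)R}$ such prefixes. Hence (2.1) gives
$$\Pr\{h_m>(1+2/a)R\max(m,n)\}\le(La+1)\zeta_\ell+e^{-\ell R}\to0,$$
uniformly in $m\le Ln$. Thus $R^*(\mathbf V)\le(1+2/a)R$. Let $a\to\infty$ and use (2.3). $\Box$

Theorems 4.1 and 4.2, together with (2.3) and Lemma 5.1, yield the following.

**Theorem 5.1.** For a general source $\mathbf V$, the following conditions are equivalent:

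1) The separation theorem holds for $\mathbf V$ over all finite-state channels with arbitrary alphabets.

2) It holds for $\mathbf V$ over all two-state channels with countable alphabets.

3) $R^*(\mathbf V)=R_f(\mathbf V)$.

If $\mathbf V$ is stationary, they are also equivalent to the semi-strong converse property $\underline R_f(\mathbf V)=R_f(\mathbf V)$. $\Box$

We next show that stationarity and ergodicity do not imply these conditions.

**Theorem 5.2.** Let $0<r<\overline R<\infty$. There are a stationary ergodic source $\mathbf V$ with countably infinite alphabet and a two-state channel $\mathbf W$ with countably infinite alphabets such that $\mathbf V$ is transmissible over $\mathbf W$, although
$$R_f(\mathbf V)=r,\qquad C(\mathbf W)=0.$$
Moreover, $I(X^n;Y^n)\le n\overline R$ for every $n$ and every input.

**Remark 5.1.** It is known that equipartition can fail for stationary processes with infinite marginal entropy; see Pitskel' [14]. We give a construction because we need exact values of both coding rates. The channel in Theorem 5.2 is time-invariant, but it has an absorbing state and is not indecomposable. What fails is the comparison of the two numbers $R_f$ and $C$. The codes of Theorem 4.1 are still two-step codes, at rates that depend on the block length. $\Box$

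*Proof of Theorem 5.2:* By Lemma 5.1 and Theorem 4.1, it suffices to construct a stationary ergodic source with $R_f=r$ and $\underline R_f=0$.

Choose integers $s_1<s_2<\cdots$, and put $T_k=2^{s_k+k}$. We require
$$s_{k+1}>s_k+k,\qquad 2^{s_k}\ge k(T_1+\dots+T_{k-1}).$$
The integers $j$ with $s_k<j\le s_k+k$ are called the *layers of group $k$*. For such a $j$, put $\ell_j=T_k/2^j$. By Bertrand's postulate, choose a prime $b_j$ with
$$r2^j/k\le\log b_j\le r2^j/k+1.$$
If the $s_k$ grow fast enough, these primes are odd and distinct.

Let $D_j:\mathbb Z/b_j^{\ell_j}\mathbb Z\to\{1,\dots,b_j\}$ be a de Bruijn cycle, that is, a cyclic sequence containing each word of length $\ell_j$ exactly once.

Let $\xi$ be a Haar-distributed $2$-adic integer, and let $\xi_j$ be uniform on $\mathbb Z/b_j^{\ell_j}\mathbb Z$, all independent. Layer $j$ is *active* at time $t$ if $2^j$ divides $\xi+t$. It then displays the symbol $D_j(2^{-j}(\xi_j+t))$, where the inverse is taken modulo $b_j^{\ell_j}$. Let $V_t$ be the list of the active layers and their displayed symbols. This list is almost surely finite, so the alphabet is countable.

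The process is a factor of the rotation that adds $1$ to $\xi$ and to every $\xi_j$. By the Chinese remainder theorem this rotation has dense orbits, and so it is ergodic. Hence $\mathbf V$ is stationary and ergodic.

Successive activations of a layer display successive symbols of its cycle. Given $\xi$, the layers are independent, and a layer $j$ that is active $a$ times displays a word uniformly distributed on $b_j^{\min(a,\ell_j)}$ values. In particular, given the activation times, the number of possible displays of all groups below $k$ has logarithm at most
$$(r+1)(T_1+\dots+T_{k-1})\le(r+1)2^{s_k}/k. \tag{5.1}$$

*Proof that $R_f\ge r$.* At length $n=T_k$, each layer $j$ of group $k$ is active exactly $\ell_j$ times. Given $\xi$, every value of $V^n$ therefore has probability at most
$$\prod_{j\text{ in group }k}b_j^{-\ell_j}\le e^{-rn}.$$
The same bound holds unconditionally, so $h_n\ge rn$.

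*Proof that $R_f\le r$.* Fix $A>1$. Let $w$ be the least integer with $2^w\ge An$, and let $k$ be the largest index with $s_k<w$. Then $2^{s_k}<2^w<2An$, and $k\to\infty$ with $n$.

With probability at least $1-1/A$, none of $\xi+1,\dots,\xi+n$ is divisible by $2^w$. On this event only layers $j<w$ are active, at times determined by $\xi\bmod2^w$. We bound the logarithm of the number of possible values of $V^n$ on this event. The residue of $\xi$ contributes $w\log2=o(n)$. By (5.1), the groups below $k$ contribute $o(n)$. Group $k$ contributes at most
$$\sum_{\substack{s_k<j\le s_k+k\\ j<w}}\Big(\frac n{2^j}+1\Big)\Big(\frac{r2^j}k+1\Big)\le rn+\frac n{2^{s_k}}+\frac{r2^w}k+w=rn+o(n).$$
By (2.1), $\limsup_n\Pr\{h_n>(r+\gamma)n\}\le1/A$ for every $\gamma>0$. Now let $A\to\infty$.

*Proof that $\underline R_f=0$.* Take $n=\lfloor2^{s_k}/\sqrt k\rfloor$. With probability at least $1-1/\sqrt k$, none of $\xi+1,\dots,\xi+n$ is divisible by $2^{s_k}$. On this event only the groups below $k$ are active. By (5.1), $V^n$ then lies in a set whose cardinality has logarithm at most
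$$s_k\log2+(r+1)2^{s_k}/k=o(n).$$
Apply (2.1) once more. $\Box$

We close with a source for which Theorem 4.2 gives the separation theorem although (1.1) does not.

**Example 5.1.** Consider the following source, of the kind used in [2]. Its letters are independent. The letter $V_t$ is a fair bit if $4^j\le t<2\cdot4^j$ for some $j\ge0$, and it is $0$ otherwise. Then
$$\underline R_f(\mathbf V)=\tfrac13\log2,\qquad R_f(\mathbf V)=\tfrac23\log2,$$
so the semi-strong converse property fails. The source is transmissible over the time-varying channel that is noiseless at the times of the fair bits and useless at all other times. That channel has capacity $\frac13\log2$.

However, every interval $[n,4n]$ contains a length $m=2\cdot4^j$, and $h_m/m\to\frac23\log2$ along these lengths. Hence $R^*(\mathbf V)=R_f(\mathbf V)$. Every finite-state channel over which this source is transmissible therefore has capacity at least $\frac23\log2$, whatever its alphabets. This is twice the lower bound on capacity given by (1.1). $\Box$
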